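# Ordered Circulation of Mixed Rolling Stock with Logarithmic Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Train units can be added to or removed from a train only at its ends. This makes rolling stock circulation an *ordered* multi-commodity flow problem. We prove an integrality theorem for such flows when each unit is measured by one number, its length.

Consider an acyclic network with arc set $E$, and a fleet that starts at a common source and has arbitrarily many unit lengths, all at most $\ell$. At each node the units are lined up in an arbitrary order, and they can only be cut into consecutive parts. We show that every fractional flow of the fleet's total length can be followed within $O(\ell\log|E|)$ on each arc. The algorithm is deterministic, takes polynomial time, and does not need to know future orders. Among algorithms without that knowledge the bound is optimal, already for units of 3 and 4 carriages.

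For timetables with $|T|$ trips in which every shunting stop allows coupling as well as uncoupling, we also keep each trip within $(1+\delta)\ell$ of its planned length. Here $0<\delta\le1$, planned lengths are at least $(1+\delta)\ell$, and each station holds spare units of total length $O(\ell\delta^{-1}\log^{3/2}|T|)$. Both upper bounds follow from an on-line rounding theorem for matrices with bounded subdeterminants.

## 1 Introduction

If all train units are identical, then rolling stock circulation is a network flow problem. By the integrality theorem for flows, every fractional plan can then be carried out with an error of less than one unit per trip. With several types of units, two difficulties appear. The types form different commodities, and the *order* of the units in a train determines which of them can be uncoupled.

Alfieri, Groot, Kroon and Schrijver [1] call the result an ordered multi-commodity flow problem. Their Model 1 ignores the order and their Model 2 respects it. They prove that both are NP-hard, and their algorithm exploits the observation that Model 1 usually gives an excellent bound for Model 2. As further problems they name several lines, more types, a given fleet, and trains that split and combine.

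This paper asks how much of the integrality theorem survives in that generality. We assume that capacity is proportional to length, which holds approximately for the units in [1]. We compare with a relaxation that is weaker than Model 1, since it treats the whole fleet as one divisible commodity. The results are as follows.

- A fleet that starts at a common source can follow every single-commodity plan within $O(\log|E|)$ unit lengths per arc (Theorem 1). The bound does not depend on the number of types, the lengths of the trains, or the rules that determine the order.
- If all shunting stops allow coupling as well as uncoupling, then the error on the trips can be reduced to $1+\delta$ unit lengths. This needs the same margin in the plan and a polylogarithmic number of spare units per station (Theorem 2).
- The logarithm in Theorem 1 is necessary if the order of the units is not known in advance (Theorem 3).

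The main tool is not specific to railways. It rounds the coordinates of a vector one at a time, while an opponent chooses the admissible values. For every totally unimodular system, the error in all constraints stays logarithmic (Theorem 4).

The guarantees are additive, so they are informative for trains that consist of many units. They do not improve the computational results of [1], where a train has at most four units.

Section 2 describes the problem, and Section 3 discusses earlier work. Section 4 gives the models and states the main results. Section 5 contains the algorithm and its analysis, and Section 6 proves the lower bound. Section 7 lists open questions.

## 2 Problem description

### 2.1 Train units

Each train unit has a length in $(0,\ell]$, and all lengths may be different. The capacities and the fixed costs of a unit are proportional to its length. Hence the passenger demand on a trip translates into a minimum train length, and the platforms impose a maximum train length. The fleet is given.

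### 2.2 Shunting and order

Uncoupling units and splitting a train both cut a sequence of units into two parts. Coupling takes an initial part of the sequence of units on a yard track. Combining two trains concatenates two sequences, and a change of direction reverses one. In each case the decision is *where to cut*.

We give the decision maker, called the *dispatcher*, only this power. The order of the units is outside its control, and it learns the order only when it has to cut. An upper bound in this setting therefore holds for every rule on coupling ends and reversals. It also holds if the yard tracks are ordered, or if units are rearranged during the day.

If trains do not overtake each other, one can keep the cumulative error on each directed track between $-\ell/2$ and $\ell/2$. This suffices for a single line without splitting and combining. In general it does not, because the errors of many tracks add up, and trains may arrive in a different order than they left.

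### 2.3 Example: capacities that are not proportional

The assumption of Section 2.1 cannot be dropped. Suppose that all units have length 1 and that each has only first class or only second class seats. One train makes three trips. At each stop it may couple units at the front or uncouple units at the rear, but not both.

Trips 1 and 3 require $L$ first class units and allow length $L$. Trip 2 requires $L$ units of each class and allows length $2L$. If the order is ignored, then this instance is feasible.

Now respect the order, but let every constraint be violated by an integer $\varepsilon<L/8$. The first stop must be a coupling, and at the second stop at least $L-3\varepsilon$ units leave from the rear. The last $L-3\varepsilon$ units of the train were on trip 1, so at most $2\varepsilon$ of them are second class units. Trip 2 has at most $L+2\varepsilon$ first class units. Hence trip 3 has at most $7\varepsilon<L-\varepsilon$ of them, a contradiction. So here the order forces an error that is linear in the train length.

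## 3 Related literature

Schrijver [22] studies the circulation of two types of units without order constraints. Models that include the order are due to Alfieri et al. [1], Fioole et al. [7], Peeters and Kroon [18], and Luo et al. [14]. Grimm et al. [8] survey the area and compare the linear relaxations of the main models. We know of no earlier worst-case rounding guarantee for a mixed fleet with order constraints and arbitrarily many types.

Without order, routing units of different lengths is an *unsplittable flow* problem. Dinitz et al. [6] bound the excess on each arc by the largest demand. Morell and Skutella [16] conjectured the same bound on both sides in acyclic networks, which Bérczi et al. [4] disproved. The best two-sided bound that we know for $k$ terminals is $O(\log k)$ times the largest demand [23]. These results allow a prescribed terminal for each unit, which Theorem 1 does not. On the other hand, they are off-line and distribute the units freely at each node.

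Lovász et al. [13] showed that subdeterminants give a lower bound for hereditary discrepancy. Matoušek [15] and Jiang and Reis [11] proved off-line converses. Their combination of duality with the Cauchy–Binet formula is the starting point of our Lemma 1.

In on-line vector balancing [2, 12], the columns are unknown but fixed in advance. Together with matrix factorizations, this gives polylogarithmic bounds in terms of hereditary discrepancy [17]. In our setting the columns are known, but the admissible values may depend on all earlier decisions.

Passing each rounding error on to later coordinates is a classical idea, used for example in Babai's nearest plane algorithm [3]. Chee et al. [5] choose a triangular feedback matrix by a convex program and combine it with random rounding. Zhang et al. [24] give maximum-norm bounds for such methods in terms of singular values and column norms.

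Our contribution to this line is Lemma 2. It shows that, for *every* order of the coordinates, there is a feedback matrix whose quality depends only on the subdeterminants and a logarithmic factor. For totally unimodular matrices this gives the optimal order of the on-line error.

## 4 Model formulation

### 4.1 Definitions and notation

A *network* is an acyclic digraph $(V,E)$ with a sink, in which every other node has an outgoing arc. The nodes are listed in a time order that is compatible with the arcs. The outgoing arcs of each node are also ordered. Some units may be present initially at a node $v$ other than the sink, and $F_v$ denotes their total length.

A *plan* is a vector $x\in\mathbb R^E_{\ge0}$ whose outflow minus inflow equals $F_v$ at every node $v$ other than the sink.

The nodes other than the sink are processed in time order. At node $v$, all units that are present or have arrived there form one sequence, the *line-up*. Its order is arbitrary and may depend on all earlier decisions. The dispatcher sees the line-up and cuts it into consecutive, possibly empty, parts, one for each outgoing arc. It knows the network, the plan and $\ell$, but not the later line-ups.

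The *load* $z_e$ is the total length of the units sent over arc $e$. The *error* on $e$ is $|z_e-x_e|$.

### 4.2 Model 0: ignoring types and order

A timetable has a set $S$ of stations and a set $T$ of trips. Each train carries out a sequence of trips, and trips without a shunting possibility between them are merged. Trip $t$ needs a length of at least $d_t>0$ and at most $P_t$.

Each start, shunting stop or end of a train is one *event*, and the events are linearly ordered in time. At a stop, the dispatcher may couple units or uncouple units, but not both, at the ends that the station prescribes.

For an event $k$ at station $s$, let $T_k^{+}$ and $T_k^{-}$ be the sets of trips that end and start, respectively, at the events of $s$ up to and including $k$. For a margin $\eta\ge0$, Model 0 is

$$Z(\eta)=\min\sum_{s\in S}y_s\quad\text{subject to}$$

$$y_s+\sum_{t\in T_k^+}x_t-\sum_{t\in T_k^-}x_t\ge0\qquad\text{for each event $k$, at station $s$,}\tag{1}$$

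$$d_t+\eta\le x_t\le P_t-\eta\qquad\text{for each }t\in T,\tag{2}$$

with real variables $x_t$ and $y_s\ge0$. This is a minimum cost flow problem. Every feasible circulation, with or without order constraints, uses a fleet of total length at least $Z(0)$.

### 4.3 Main results

**Theorem 1.** *Suppose that all units start at one node and have length at most $\ell$. For every plan there is a deterministic polynomial-time dispatcher whose error on every arc is at most*

$$12\,\ell\,\lceil\log_2(8|E|)\rceil,$$

*whatever the line-ups are.*

The common source expresses that the initial distribution over the stations is still to be decided, as in [1]. Splitting, combining, and stops that allow only one kind of shunting can all be represented in the network.

**Theorem 2.** *Consider a timetable as in Section 4.2. Let $\nu=\lceil\log_2(12|T|)\rceil$ and $0<\delta\le\sqrt\nu$, and put*

$$\eta=(1+\delta)\ell,\qquad R=4\nu^{3/2}\ell/\delta.$$

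*Let $(x,y)$ be feasible for Model 0 with margin $\eta$. Suppose that each station $s$ starts with arbitrary units, each of length at most $\ell$, of total length at least $y_s+R$.*

*Then a deterministic polynomial-time dispatcher gives every trip $t$ a length within $\eta$ of $x_t$, and hence between $d_t$ and $P_t$. This holds for all coupling ends and reversals, and whatever the order of the units in the yards is.*

Filling the stations one by one overshoots by less than $\ell$ per station. So if Model 0 with margin $\eta$ is feasible, then *every* fleet of total length at least $Z(\eta)+|S|(R+\ell)$ can operate the timetable. No fleet shorter than $Z(0)$ can.

The theorem also covers a stop that allows only coupling, provided that $x$ increases there by at least $2\eta$. The corresponding statement holds for uncoupling.

**Theorem 3.** *For every integer $h\ge1$ there are a network with fewer than $3\cdot2^h$ arcs, a fleet with unit lengths 3 and 4 that starts at one node, a plan, and a random rule for the line-ups with the following property. For every deterministic or randomized dispatcher, the expected maximum error is at least $h/2$.*

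If the units could be distributed freely at each node, then the error in Theorem 3 would be less than 7. Indeed, one could give each type its proportional share of the plan and round the two flows separately. So the logarithm is caused by the order.

## 5 Solution approach

The method has three steps.

1. Express the errors on all arcs in terms of the errors made at the cuts. The matrix of this relation is totally unimodular.
2. Compute in advance a triangular *feedback matrix*, which distributes the error of each cut over later cuts.
3. At each cut, correct the planned length by the feedback received so far. Then choose between the two neighboring cutting points by means of a potential function.

We first treat Steps 2 and 3 for a general matrix.

### 5.1 A rounding game

Call a set of reals *dense* if for every real $u$ it contains points $a\le u\le b$ with $b-a\le1$.

A real $m\times n$ matrix $A$ is given. In round $t=1,\dots,n$, an opponent who has seen $f_1,\dots,f_{t-1}$ presents a dense set $S_t$, and the player chooses $f_t\in S_t$. The player can query points $a,b$ as above. For example, $S_t=\mathbb Z-x_t$ corresponds to rounding a number $x_t$ that is revealed in round $t$.

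**Theorem 4.** *Let $\Delta>0$ be such that every $k\times k$ submatrix of $A$ has determinant at most $\Delta^k$ in absolute value, for all $k$. Let $\nu\ge\log_2(4(m+n))$ and $0<\delta\le\sqrt\nu$. Then the player has a deterministic strategy that guarantees*

$$\|f\|_\infty\le1+\delta\qquad\text{and}\qquad\|Af\|_\infty\le4\Delta\nu^{3/2}/\delta.$$

*For rational data, with $\Delta$ given, it takes polynomial time.*

For $\delta=\sqrt\nu$ the second bound is $4\Delta\nu$. By [13], the least possible $\Delta$ is at most twice the hereditary discrepancy of $A$.

### 5.2 The feedback matrix

Fix $K\ge1$. Let $e_1,\dots,e_n$ be the unit vectors. For weights $r\in\mathbb R^n_{>0}$ and $p\in\mathbb R^m_{\ge0}$, define

$$V_t=\min_c\Big\{\sum_{s}r_sc_s^2+\sum_ip_i\big(A(e_t+c)\big)_i^2\Big\},$$

where $c$ ranges over the vectors supported on $\{t+1,\dots,n\}$. Thus $V_t$ is the least cost of compensating a unit error in round $t$ by later rounds.

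**Lemma 1.** $\displaystyle\sum_tV_t\le\frac1K\sum_tr_t+16K\nu\Delta^2\sum_ip_i$.

**Proof.** Put $\Lambda=\Delta^2\sum_ip_i$. Taking $c=0$ shows that $V_t\le\Lambda$, so we may assume $\Lambda>0$. Let

$$M=\operatorname{diag}(r)+A^{\mathsf T}\operatorname{diag}(p)A.$$

In the inner product defined by $M$, the squared distance from $e_t$ to the span of $e_{t+1},\dots,e_n$ equals $r_t+V_t$.

Let $J\subseteq\{1,\dots,n\}$. The principal minor $\det M_J$ is a Gram determinant. It is therefore the product over $t\in J$ of the squared distance from $e_t$ to the span of $\{e_s:s\in J,\ s>t\}$. This span is contained in the previous one, so

$$\det M_J\ge\prod_{t\in J}(r_t+V_t).\tag{3}$$

Next, apply the Cauchy–Binet formula to the matrix formed by $\operatorname{diag}(r)^{1/2}$ on top of $\operatorname{diag}(p)^{1/2}A$, restricted to the columns in $J$. This gives

$$\det M_J=\sum_{I\subseteq J}\Big(\prod_{t\in J\setminus I}r_t\Big)\sum_{|H|=|I|}\det(A_{H,I})^2\prod_{i\in H}p_i,$$

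where $H$ ranges over sets of rows of $A$. For $|I|=k$, the inner sum is at most $\Lambda^k/k!$. For every $\theta>0$ we have $\Lambda^k/k!\le\theta^ke^{\Lambda/\theta}$. Hence

$$\det M_J\le e^{\Lambda/\theta}\prod_{t\in J}(r_t+\theta).$$

Together with (3), this shows that for all $J$ and all $\theta>0$,

$$\sum_{t\in J}\ln\frac{r_t+V_t}{r_t+\theta}\le\frac\Lambda\theta.\tag{4}$$

Call $t$ *heavy* if $V_t>r_t/K$ and $V_t>\Lambda/n$. The other indices contribute at most $\sum_tr_t/K+\Lambda$ to $\sum_tV_t$.

Divide the heavy indices into at most $\lceil\log_2n\rceil$ classes of the form

$$J=\{t\text{ heavy}:2\theta<V_t\le4\theta\},\qquad\theta=2^{-j-2}\Lambda,\quad j=0,1,\dots$$

For $t$ in such a class, the inequality $\ln w\ge1-1/w$ gives

$$\ln\frac{r_t+V_t}{r_t+\theta}\ge\frac{V_t-\theta}{r_t+V_t}\ge\frac{V_t/2}{(K+1)V_t}\ge\frac1{4K}.$$

By (4), the class has at most $4K\Lambda/\theta$ members. It therefore contributes at most $16K\Lambda$. Since $\lceil\log_2n\rceil+1\le\nu$, the lemma follows. □

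Write $X_i$ for row $i$ of a matrix $X$, and $\|\cdot\|$ for the Euclidean norm.

**Lemma 2.** *There is a strictly lower triangular $n\times n$ matrix $C$ such that, with $B=A(I+C)$,*

$$\|C_s\|^2\le2/K\quad\text{for all }s,\qquad\|B_i\|^2\le32K\nu\Delta^2\quad\text{for all }i.$$

*It can be computed in polynomial time.*

**Proof.** On the space of strictly lower triangular matrices, consider the convex functions

$$\varphi_s(C)=K\|C_s\|^2,\qquad\psi_i(C)=\frac{\|B_i\|^2}{16K\nu\Delta^2}.$$

Suppose that no $C$ makes all of them smaller than $3/2$. The set of vectors that dominate $(\varphi(C),\psi(C))$ for some $C$ is convex. Separate it from the open convex set of vectors with all coordinates below $3/2$. This yields weights $\alpha_s,\beta_i\ge0$ with total 1 such that

$$\sum_s\alpha_s\varphi_s(C)+\sum_i\beta_i\psi_i(C)\ge3/2\qquad\text{for all }C.\tag{5}$$

Put

$$r_s=K\Big(\alpha_s+\frac1{4n}\Big),\qquad p_i=\frac{\beta_i}{16K\nu\Delta^2}.$$

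Let column $t$ of $C$ be a vector $c$ that attains $V_t$. Summing by columns, the left-hand side of (5) is at most

$$\sum_sr_s\|C_s\|^2+\sum_ip_i\|B_i\|^2=\sum_tV_t.$$

By Lemma 1, this is at most $\sum_s\alpha_s+1/4+\sum_i\beta_i=5/4$, which contradicts (5).

So the maximum of the $m+n$ convex quadratic functions is below $3/2$ at some $C$. All entries of that $C$ lie in $[-2,2]$. The ellipsoid method [9] minimizes the maximum over this box to within $1/2$ in polynomial time. The resulting matrix satisfies the stated bounds. □

### 5.3 The strategy

The choice in each round is made by the method of pessimistic estimators [19].

**Proof of Theorem 4.** Take $K=\nu/\delta^2\ge1$, and let $C$ and $B$ be as in Lemma 2. In round $t$, compute

$$u_t=\sum_{s<t}C_{ts}\xi_s,$$

and obtain $a,b\in S_t$ with $a\le u_t\le b$ and $b-a\le1$. The player will choose $f_t\in\{a,b\}$ and put $\xi_t=f_t-u_t$. Then

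$$|\xi_t|\le1,\qquad f=\xi+C\xi,\qquad Af=B\xi.\tag{6}$$

Divide the rows of $C$ by $\sqrt{2/K}$ and the rows of $B$ by $\sqrt{32K\nu\Delta^2}$. This gives vectors $w_1,\dots,w_{m+n}$ of norm at most 1. With $\lambda=2\sqrt\nu$, define

$$\Phi_t=\sum_{j=1}^{m+n}\sum_{\sigma=\pm1}\exp\Big(\sigma\lambda\sum_{s\le t}w_{js}\xi_s-\frac{\lambda^2}8\sum_{s\le t}w_{js}^2\Big).$$

Fix the history up to and including the presentation of $S_t$. Consider the distribution on $\{a,b\}$ with mean $u_t$. Under it, $\xi_t$ has mean zero and lies in an interval of length at most 1. Hoeffding's lemma [10] states that then $\mathbb E\,e^{\gamma\xi_t}\le e^{\gamma^2/8}$ for all real $\gamma$. Hence $\mathbb E\,\Phi_t\le\Phi_{t-1}$.

So one of the two choices satisfies $\Phi_t\le\Phi_{t-1}$. The player compares the two values numerically, with enough precision to ensure $\Phi_t\le2^{1/n}\Phi_{t-1}$. This takes polynomial time. At the end,

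$$\Phi_n\le2\Phi_0=4(m+n)\le2^\nu.$$

Each term of $\Phi_n$ is at most $2^\nu$, so for every $j$,

$$|w_j\cdot\xi|\le\frac{\nu\ln2+\lambda^2/8}{\lambda}=\frac{\ln2+1/2}{2}\sqrt\nu\le\sqrt{\nu/2}.$$

Undoing the scaling gives

$$\|C\xi\|_\infty\le\sqrt{\nu/K}=\delta,\qquad\|B\xi\|_\infty\le4\Delta\nu\sqrt K=4\Delta\nu^{3/2}/\delta.$$

The theorem now follows from (6). □

### 5.4 Application to networks

The game allows values on both sides of any target, whereas a real line-up is finite. The next lemma shows that this causes no difficulty if the plan has sufficient margins.

Suppose that every node other than the sink has one or two outgoing arcs. Designate one of them as the *remainder arc* of the node. The other one, if present, is its *cut arc*.

**Lemma 3.** *Let $\nu\ge\log_2(4|E|)$ and $0<\delta\le\sqrt\nu$, and put $\eta=(1+\delta)\ell$ and $R=4\nu^{3/2}\ell/\delta$. Suppose that, at every node with two outgoing arcs, the plan is at least $\eta$ on the cut arc and at least $R$ on the remainder arc.*

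*Then a deterministic polynomial-time dispatcher has error at most $\eta$ on all cut arcs and at most $R$ on all remainder arcs. The units may start at arbitrary nodes.*

**Proof.** Scale so that $\ell=1$. Number the cut arcs $1,\dots,n$ in the time order of their tails, and write $f_t=z_t-x_t$. If there are no cut arcs, then $z=x$, so assume $n\ge1$.

The remainder arcs form a spanning tree directed towards the sink. For a remainder arc $a$ with tail $v$, let $U_a$ be the set of nodes whose tree path to the sink uses $a$. No node of $U_a$ is later than $v$, and $a$ is the only remainder arc with exactly one end in $U_a$.

The vectors $z$ and $x$ satisfy the same balance equations. Adding these equations over $U_a$ gives

$$z_a-x_a=\sum_{t\text{ enters }U_a}f_t-\sum_{t\text{ leaves }U_a}f_t=:(Af)_a.\tag{7}$$

Up to signs, $A$ is the network matrix of the tree and the cut arcs. It is therefore totally unimodular [21, Section 19.3], and we may take $\Delta=1$. Moreover, row $a$ involves only cut arcs whose tails are not later than $v$.

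The dispatcher plays the game of Theorem 4 for $A$. Suppose that it has reached the tail $v$ of cut arc $t$, and that all earlier choices could be carried out. Let $W$ be the total length of the line-up at $v$, and let $L_t$ be the set of loads that a cut can give to arc $t$. This set contains $0$ and $W$, and its consecutive elements differ by at most 1. Hence

$$S_t=\big(L_t\cup\{-1,-2,\dots\}\cup\{W+1,W+2,\dots\}\big)-x_t$$

is dense. Let $f_t$ be the answer of the strategy.

The guarantee of Theorem 4 holds for every continuation of the game. So $|f_t|\le\eta$. For the remainder arc $a$ of $v$, the value $(Af)_a$ is already determined, so also $|(Af)_a|\le R$. The computation leading to (7) shows that

$$W-(x_t+f_t)=x_a+(Af)_a.$$

The margins now give $x_t+f_t\ge0$ and $W-(x_t+f_t)\ge0$. Thus $x_t+f_t\in L_t$, and this choice can be carried out as well.

By induction all choices can be carried out. The bounds follow from Theorem 4 and (7). □

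**Proof of Theorem 1.** Let $F$ be the total length of the fleet. Put $\nu=\lceil\log_2(8|E|)\rceil$ and $Q=4\nu\ell$. If $F<Q$, send all units along one path. Then $x$ and $z$ lie between $0$ and $F$ on every arc, which suffices.

Otherwise, let $q=F/\lfloor F/Q\rfloor$, so that $Q\le q<2Q$. The flow $x/q$ has an integer value. By the integrality theorem for flows, there is a plan $x'$ whose entries are multiples of $q$ and satisfy $|x'_e-x_e|<q$. The arcs with $x'_e=0$ will receive empty parts. Delete them, together with the nodes that become isolated.

Replace each node with $k\ge3$ outgoing arcs by a chain of $k-1$ nodes. Each node of the chain cuts off the part for one outgoing arc and passes on the rest in unchanged order. The last node serves the last two arcs. The new network has at most $2|E|$ arcs, and the induced plan is at least $Q$ on each of them.

Apply Lemma 3 with $\delta=\sqrt\nu$. Then $\eta\le R=Q$, so the margins are present. The loads differ from $x'$ by at most $Q$, and hence from $x$ by less than $3Q=12\nu\ell$. □

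**Proof of Theorem 2.** Make a node for each event, and add a sink. Each trip is the cut arc of the event at which it starts. The remainder arc of an event represents the yard. It leads to the next event at the same station, or to the sink if there is none. There are at most $2|T|$ events, so $|E|\le3|T|$.

Place the initial stock of each station at its first event. Extend $x$ to the remainder arcs by the balance equations. By (1) and the assumption on the initial stocks, these arcs carry at least $R$. By (2), the cut arcs carry at least $\eta$.

At an event, the line-up starts with the units of the incoming train, if any, listed towards the end at which uncoupling takes place. It continues with the units in the yard, in the order in which they can be fetched. The outgoing trip receives an initial part.

An initial part that is shorter than the incoming train is obtained by uncoupling only. A longer one is obtained by coupling only. The end at which units are attached, and any reversal, affect only later line-ups, which may be arbitrary. So every cut is a permitted shunting operation, and Lemma 3 proves the theorem. □

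## 6 Lower bounds

The constant 1 in the bound $1+\delta$ of Theorem 4 cannot be lowered. Let $A$ be a single row of ones, and let $S_t=\mathbb Z+\varepsilon$ in all rounds, with $0<\varepsilon<1/2$. A player who keeps $|f_t|<1-\varepsilon$ must always choose $f_t=\varepsilon$, and then $Af=\varepsilon n$.

For Theorem 3 we show that the range of the errors grows by a constant at each level of a binary tree. This type of argument goes back to Schmidt's work on irregularities of distribution [20].

**Proof of Theorem 3.** Let $N=2^h-1$ and $M=h+9$. For $i=1,\dots,N$, let $g(i)$ be the exponent of the largest power of 2 that divides $i$.

*The instance.* The network has a yard path $a_1,\dots,a_N$ and a second path $b_1,\dots,b_N$. Both continue to the sink. There are $N$ trips, one leaving from each yard node. Trip $i$ ends at $b_i$, where it is combined with trips $1,\dots,i-1$. The trips leave the yard in an order of nondecreasing $g(i)$. This makes $3N$ arcs.

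The fleet starts at $a_1$. It has $3N$ units of length 3 and $N(M+h)$ units of length 4. The plan gives length $M$ to every trip.

Before trip $i$ leaves, draw $j_i\in\{0,1,2,3\}$ uniformly and independently of the past. The line-up consists of $j_i$ units of length 3, then all units of length 4, and then the other units of length 3. If fewer than $j_i$ units of length 3 remain, any line-up is used. The trip receives an initial part.

Let $f_i$ be the load of trip $i$ minus $M$. Call a run *regular* if $|f_i|\le h$ for all $i$, so that all trips have a load between $9$ and $M+h$. By induction over the departures, in a regular run the yard holds at least three units of length 3 and at least $M+h$ units of length 4 before each departure. Hence trip $i$ consists of $j_i$ units of length 3 and some units of length 4. It follows that

$$f_i\equiv3j_i-M\pmod4\qquad\text{in a regular run.}\tag{8}$$

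*Growth of the range.* Put $p_0=0$ and $p_i=f_1+\dots+f_i$. Then $|p_i|$ is the error on the arc that leaves $b_i$. For a set $X$ of indices, let $\rho(X)$ be the length and $c(X)$ the midpoint of the smallest interval containing $\{p_k:k\in X\}$.

For $i$ with $g=g(i)$, define

$$X_i=\{i-2^g,\dots,i-1\},\qquad Y_i=\{i,\dots,i+2^g-1\},$$

$$\gamma_i=\big(c(Y_i)-p_i\big)-\big(c(X_i)-p_{i-1}\big).$$

Differences of the $p_k$ within $X_i$, or within $Y_i$, involve only trips $k$ with $g(k)<g$. So $\gamma_i$ is determined before $j_i$ is drawn. Since $c(Y_i)-c(X_i)=f_i+\gamma_i$, we have

$$\rho(X_i\cup Y_i)\ge\frac{\rho(X_i)+\rho(Y_i)}2+|f_i+\gamma_i|.$$

The sets $X_i\cup Y_i$ are exactly the dyadic blocks of $\{0,\dots,N\}$ with at least two elements. Applying the inequality recursively gives

$$\rho(\{0,\dots,N\})\ge\sum_{i=1}^N2^{g(i)+1-h}\,|f_i+\gamma_i|.\tag{9}$$

The coefficients add up to 1 for each value of $g(i)$, and hence to $h$ in total.

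*The expected error.* Let $D_i\in[0,2]$ be the distance from $3j_i-M+\gamma_i$ to $4\mathbb Z$. Given the past, $3j_i$ is uniform modulo 4. For every real $w$, the distances from $w$ and from $w+2$ to $4\mathbb Z$ add up to 2. Hence $\mathbb E\,D_i=1$. The random variable

$$D=\sum_{i=1}^N2^{g(i)+1-h}D_i$$

therefore satisfies $D\le2h$ and $\mathbb E\,D=h$.

In a regular run, (8) gives $|f_i+\gamma_i|\ge D_i$. By (9), some $|p_i|$ is then at least $D/2$. In any other run, some trip has an error greater than $h\ge D/2$. So the maximum error is always at least $D/2$, and its expectation is at least $h/2$. □

## 7 Conclusions and further research

We have shown that, when capacity is proportional to length and the fleet starts at a common source, types and order together cost at most $O(\log|E|)$ unit lengths per arc relative to a single-commodity flow. This holds for every acyclic network, every mix of types and every ordering rule. If the order is not known in advance, then the bound is optimal up to a constant factor. Without proportional capacities, the error can be linear in the train length.

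Three questions remain open.

1. Theorem 3 uses the uncertainty about future line-ups. We do not know whether a constant error is possible when all ordering rules are deterministic and known.
2. Theorem 4 gives an error of order $\Delta\log(m+n)$ when the individual coordinates may move by order $\sqrt{\log(m+n)}$. For constant $\delta$ it loses a further factor $\sqrt{\log(m+n)}$, which may be avoidable.
3. The proof of Theorem 3 counts a surplus as an error, as is appropriate for platforms and for yards of limited capacity. With unlimited yards, fewer spare units than in Theorem 2 may suffice.
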